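\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\begin{document}

\title{\textit{Undecidability of Infinite Gain Margin for Periodic Piecewise Linear LTV Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{\mdseries
Linear time-varying (LTV) models are often built by interpolating matrices linearly over a time grid. Their gain margin with respect to one constant scalar gain can be bounded from below using linear matrix inequalities (LMIs) and bisection. This paper asks whether the margin itself can be computed, as it can for time-invariant systems. For periodic systems with rational data the answer is no. It is undecidable whether the margin is infinite, even for second-order systems with a fixed number of grid points, and no computable function bounds the margin when it is finite. For third-order systems this remains true when every frozen-time eigenvalue has real part at most $-1$ at every nonnegative gain. The systems used have a gain matrix of rank at most two and a decay rate that need not be uniform in the gain. Stability over a given bounded range of gains is shown to be coNP-hard for a damped oscillator with sixteen grid intervals and binary data. If the grid size is unrestricted, approximating the margin of this oscillator is NP-hard. The construction is illustrated on a system whose margin is determined by a Pell equation.
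\\}
\end{abstract}

\section{Introduction}
The gain margin of a linear time-invariant (LTI) system is an easy quantity. The gains $\delta$ for which $A+\delta B$ is Hurwitz form finitely many intervals, whose end points come from an eigenvalue problem \cite{fu,saydy}. For LTV systems, frozen-time eigenvalues do not settle stability \cite{wu}, and other tools are needed. Ahmed, Khan and Riaz \cite{ahmed} studied systems whose matrices are piecewise linear in time and affine in one constant gain $\delta$. They proposed sufficient LMI conditions for stability over $\delta\in[1/\Delta,\Delta]$, and maximized $\Delta$ by bisection. Such a system is a finite list of matrices, and its uncertainty is a single real number. It is therefore natural to ask whether some better method returns the exact margin.

The known obstructions in robustness analysis rely on much richer uncertainty. NP-hardness has been proved when the number of uncertain parameters or delays grows \cite{poljak,nemirovskii,toker,vlassis}. Undecidability has been proved when the uncertainty is an entire switching signal, in discrete time \cite{blondel} and recently in continuous time \cite{switched}. We know of no result of either kind for one constant gain that enters the dynamics affinely.

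Undecidable problems in one real variable do exist in analysis. Richardson \cite{richardson} showed that one cannot decide whether an elementary function takes a positive value. Laczkovich \cite{laczkovich} needed only the ring generated by $x$, $\sin x^j$ and $\sin(x\sin x^j)$. The nested sines are what extract many unknowns from one variable, and exponentials of $A+\delta B$ do not supply them. For exponential polynomials with linear phases, the related zero problems are known to be connected to open questions of Diophantine approximation \cite{chonev}.

This work shows that, for periodic systems, one constant gain is enough. Hilbert's tenth problem reduces to the question of whether the margin is finite. The main step encodes any number of integer unknowns in $\delta$ using only unnested sines of multiples of $\delta$ and $\sqrt\delta$, which are the phases that an oscillator provides. It uses units of a multiquadratic field. Recovering algebraic conjugates from rounded multiples of a number is familiar from the theory of generalized polynomials \cite{bracket}, where rounding and nesting are allowed operations. To turn the resulting function into a system we use the matrix identities of Ben-Or and Cleve \cite{benor}, and an approximate $2\times2$ version modelled on \cite{biz}. We also show that a single exact bisection step is intractable, using large frequencies in the manner of Plaisted \cite{plaisted}.

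Section II defines the systems and recalls two facts from number theory. Section III states and proves the results. Section IV gives an example, and Section V concludes.

\section{Piecewise Linear LTV Systems}
The uncertain systems of \cite{ahmed} have the form
\begin{equation}
\dot x=[\mathcal A(t)+\delta\mathcal B(t)]x,\qquad x\in\R^n. \label{eq:sys}
\end{equation}
Here $\mathcal A$ and $\mathcal B$ take the values $A_k$ and $B_k$ at grid points $t_0<\dots<t_N$ and are affine in between. All data are rational. We write $\Phi_\delta$ for the transition matrix from $t_0$ to $t_N$, $\|\cdot\|$ for the spectral norm and $\rho$ for the spectral radius.

In \cite{ahmed} the matrices are held constant outside the grid. Exponential stability then depends only on the two end matrices, and the interior of the grid affects only the transient. To make the time variation matter, we take $A_N=A_0$, $B_N=B_0$ and repeat the system periodically. It is then exponentially stable exactly when $\rho(\Phi_\delta)<1$. If it is stable at $\delta=1$, its gain margin is
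\begin{equation*}
\Delta^*=\sup\{\Delta\ge1:\ \rho(\Phi_\delta)<1\ \ \forall\,\delta\in[1/\Delta,\Delta]\}.
\end{equation*}
Theorems \ref{thm:und} and \ref{thm:np}(b) also cover the finite-horizon requirement $\|\Phi_\delta\|<1$, which involves no periodic repetition.

We use two known results in the following forms.

\begin{lemma}[Hilbert's tenth problem]\label{lem:h10}
There are an undecidable, recursively enumerable set $\mathcal H\subset\mathbb N$ and homogeneous integer polynomials $D_a$, computable from $a\in\mathbb N$, such that $a\in\mathcal H$ if and only if
\begin{equation}
D_a(z_1^2,\dots,z_m^2)=0,\qquad z_m^2=1 \label{eq:dioph}
\end{equation}
has an integer solution. The number $m$ and the positive degree of $D_a$ do not depend on $a$.
\end{lemma}
\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich}, the halting set is the set of parameters $a$ for which a fixed integer polynomial has a zero in nonnegative integers. Replace each unknown by a sum of four squares, and homogenize with $z_m^2$.
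\end{proof}

\begin{lemma}[Inhomogeneous approximation]\label{lem:approx}
Let $1,\omega_1,\dots,\omega_s$ be real algebraic numbers, linearly independent over $\Q$, and let $0<\mu<s$. For all large $X$ and every real $\beta$ there are integers $z_0,\dots,z_s$ with $|z_1|,\dots,|z_s|\le X$ and
\begin{equation*}
|z_0+z_1\omega_1+\dots+z_s\omega_s-\beta|\le X^{-\mu}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\langle\cdot\rangle$ denote the distance to $\Z$. By the transference theorem \cite[Ch.~V, Thm.~XVII]{cassels}, there is $\gamma=\gamma(s)>0$ such that the integers exist if
\begin{equation*}
\langle u\beta\rangle\le\gamma\max\{X\max_j\langle u\omega_j\rangle,\ X^{-\mu}|u|\}\quad\forall\,u\in\Z.
\end{equation*}
This is clear for $u=0$ and for $|u|\ge X^\mu/\gamma$. Schmidt's theorem \cite{schmidt} gives $\max_j\langle u\omega_j\rangle\ge c_\epsilon|u|^{-1/s-\epsilon}$ for every $\epsilon>0$ and $u\neq0$. Choose $\epsilon$ with $\mu(1/s+\epsilon)<1$. For the remaining $u$, the right side then tends to infinity with $X$, uniformly in $u$.
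\end{proof}

\section{Main Results}
We first treat the margin itself, and then stability over a prescribed range of gains.

\subsection{Undecidability of Infinite Gain Margin}

\begin{theorem}\label{thm:und}
For $n=2$ and for $n=3$ there are an integer $N$ and a computable sequence $\Sigma_a$, $a\in\mathbb N$, of periodic systems \eqref{eq:sys} with $N$ grid intervals such that:
\begin{enumerate}
\item[(i)] $\|\Phi_\delta\|<1$ for $0\le\delta\le1$;
\item[(ii)] if $a\notin\mathcal H$, then $\|\Phi_\delta\|<1$ for all $\delta\ge0$;
\item[(iii)] if $a\in\mathcal H$, then $\rho(\Phi_\delta)>1$ for some $\delta>1$.
\end{enumerate}
For $n=3$, all eigenvalues of $\mathcal A(t)+\delta\mathcal B(t)$ have real part at most $-1$, for all $t$ and all $\delta\ge0$.

In both families it is undecidable whether $\Delta^*=\infty$, and no computable function of the data bounds $\Delta^*$ whenever $\Delta^*$ is finite.
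\end{theorem}

\begin{proof}
For $\nu>0$ with $\nu^2\in\Q$, consider the \emph{oscillators}
\begin{equation}
\exp\begin{bmatrix}0&\delta\\-\nu^2\delta&0\end{bmatrix},\qquad
\exp\begin{bmatrix}0&1\\-\nu^2\delta&0\end{bmatrix}. \label{eq:osc}
\end{equation}
The entries of their first rows are
\begin{equation}
\cos\nu\delta,\quad\frac{\sin\nu\delta}{\nu},\quad
\cos\nu\sqrt\delta,\quad\frac{\sin\nu\sqrt\delta}{\nu\sqrt\delta}. \label{eq:gen}
\end{equation}
Let $\mathcal R$ be the $\Q$-algebra of functions of $\delta\ge0$ generated by $1$, $\delta$ and all the functions \eqref{eq:gen}. Steps 1 and 2 construct $F_a\in\mathcal R$ whose sign detects solutions of \eqref{eq:dioph}. Steps 3--5 turn an arbitrary $F\in\mathcal R$ into a system.

\step{Step 1: The test function.}
Fix $d=2^r>3(m+1)$. Let $\omega_0=1,\omega_1,\dots,\omega_{d-1}$ be the square roots of the products of subsets of the first $r$ primes. They form a basis of a totally real field of degree $d$, and their integer span $\mathcal O$ is a ring. The Galois group acts by $\sigma(\omega_j)=\chi_j(\sigma)\omega_j$, where the $\chi_j$ are its distinct $\pm1$-valued characters. Put $\nu_j=1/(d\omega_j)$. Orthogonality of characters gives, for $\xi=\sum_jp_j\omega_j$,
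\begin{equation}
p_j=\nu_j\sum_\sigma\chi_j(\sigma)\sigma(\xi). \label{eq:coord}
\end{equation}

For $\xi=\sum_jp_j\omega_j$ and $\xi'=\sum_jq_j\omega_j$, define $h_i$ by
\begin{equation}
\xi'\prod_{\tau\ne1}\tau(\xi)^2=\sum_{i=0}^{d-1}h_i(p,q)\,\omega_i. \label{eq:decode}
\end{equation}
Each $h_i$ is a homogeneous integer polynomial of degree $2d-1$. Set
\begin{equation*}
G_1=D_a(h_1^2,\dots,h_m^2),\qquad G_2=h_m^2.
\end{equation*}
These are homogeneous of degrees $M=(4d-2)\deg D_a$ and $4d-2$. Any integer point with $G_1=0$ and $G_2=1$ gives the solution $z_i=h_i(p,q)$ of \eqref{eq:dioph}.

A gain $\delta\ge0$ determines an integer point $(p,q)$ through
\begin{equation}
\nu_j\sqrt\delta=2\pi p_j+\theta_j,\qquad\nu_j\delta=2\pi q_j+\theta_j', \label{eq:round}
\end{equation}
with $\theta_j,\theta_j'\in(-\pi,\pi]$. Let $L=2dM$, and let $T$ be the Taylor polynomial of $\arcsin$ of degree $2L-1$. Define
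\begin{align*}
P_j&=\nu_j\sqrt\delta-T(\sin\nu_j\sqrt\delta),\\
Q_j&=\nu_j\delta-T(\sin\nu_j\delta),\\
W&=\sum\nolimits_j\big(2-\cos\nu_j\sqrt\delta-\cos\nu_j\delta\big).
\end{align*}
Since $T$ is odd with rational coefficients and $\omega_j\nu_j=1/d$, we have $\omega_jQ_j\in\mathcal R$ and $\omega_jP_j\in\sqrt\delta\,\mathcal R$. By \eqref{eq:coord} and \eqref{eq:decode},
\begin{equation*}
\omega_ih_i=\frac1d\sum_\sigma\chi_i(\sigma)\,\sigma(\xi')\prod_{\tau\ne\sigma}\tau(\xi)^2.
\end{equation*}
This is a rational polynomial in the quantities $\omega_jp_j$ and $\omega_jq_j$, homogeneous of even degree in the former. Hence $\omega_ih_i(P,Q)\in\mathcal R$. As $\omega_i^2\in\Q$, both $G_1(P,Q)$ and $G_2(P,Q)$ lie in $\mathcal R$.

On $[-\pi,\pi]$, the function $|\theta-T(\sin\theta)|$ is at most a constant times $(1-\cos\theta)^L$. Thus $(P,Q)$ differs from $2\pi(p,q)$ by $O(W^L)$, and both vectors are $O(1+\delta)$. The mean value theorem gives an integer $C_a$, computable from $a$, such that for $i=1,2$ and all $\delta\ge0$,
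\begin{equation}
\begin{gathered}
|G_i(P,Q)-G_i(2\pi p,2\pi q)|\le\Lambda,\\
\Lambda\triangleq C_a(1+\delta)^MW^L\in\mathcal R.
\end{gathered}\label{eq:err}
\end{equation}
Let $\kappa$ be the integer nearest to $(2\pi)^{4d-2}$, so that $\lambda=(2\pi)^{4d-2}/\kappa$ lies in $(0.99,1.01)$. The test function is
\begin{equation*}
F_a=1-16\Big[G_1(P,Q)^2+\Big(\frac{G_2(P,Q)}{\kappa}-1\Big)^2+\Lambda^2\Big].
\end{equation*}
It is a rational combination of a fixed list of monomials in the generators of $\mathcal R$. Only the coefficients depend on $a$.

\step{Step 2: The sign of $F_a$.}
Suppose $F_a(\delta)>-1$. Each of the three squares is then less than $1/8$. By \eqref{eq:err} and homogeneity,
\begin{equation*}
(2\pi)^M|G_1(p,q)|<0.71,\quad|\lambda G_2(p,q)-1|<0.71.
\end{equation*}
Both $G_i(p,q)$ are integers, so $G_1(p,q)=0$ and $G_2(p,q)=1$. Therefore $F_a\le-1$ everywhere if $a\notin\mathcal H$. Also $F_a\le-1$ on $[0,1]$ for every $a$, because $p=q=0$ there.

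Conversely, let $z_1,\dots,z_m$ solve \eqref{eq:dioph}. We let a parameter $Y$ tend to infinity, with implied constants independent of $Y$. Apply Lemma \ref{lem:approx} to $\omega_{m+1},\dots,\omega_{d-1}$, with $X=Y^{3/2}$, $\mu=2d/3<d-1-m$ and $\beta=2\pi-\sum_{j=1}^mz_j\omega_j$. It completes the solution to an element
\begin{equation*}
\zeta=\sum_{j=0}^{d-1}z_j\omega_j\in\mathcal O,\qquad|\zeta-2\pi|\le Y^{-d},
\end{equation*}
all of whose conjugates are $O(Y^{3/2})$.

By Dirichlet's unit theorem, the vectors $(\log|\sigma(v)|)_\sigma$ of the units $v$ of $\mathcal O$ form a full lattice in the hyperplane of zero coordinate sum. So there is a unit $v>0$ with $v\asymp Y^{d-1}$ and $|\sigma(v)|\asymp1/Y$ for $\sigma\ne1$. Take
\begin{equation*}
\xi=v,\qquad\xi'=v^2\zeta,\qquad\delta=2\pi\xi'.
\end{equation*}
For $\sigma\neq1$, both $\sigma(\xi)$ and $\sigma(\xi')$ are $O(Y^{-1/2})$. Moreover,
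\begin{equation*}
\sqrt\delta=v\sqrt{2\pi\zeta}=2\pi\xi+O(1/Y).
\end{equation*}
By \eqref{eq:coord}, for large $Y$ the integers $p,q$ in \eqref{eq:round} are the coordinates of $\xi,\xi'$, and all $\theta_j,\theta_j'$ are $O(Y^{-1/2})$. Hence $W=O(1/Y)$ and $\Lambda=O(Y^{(2d-2)M-L})\to0$.

Since $v$ has norm $\pm1$, the left side of \eqref{eq:decode} equals $\zeta$. Thus $h_i(p,q)=z_i$, so $G_1(p,q)=0$ and $G_2(p,q)=1$. By \eqref{eq:err}, $F_a(\delta)\to1-16(\lambda-1)^2$. In particular, $F_a(\delta)\ge1/2$ for some $\delta>1$.

\step{Step 3: Exact arithmetic for $n=3$.}
For rational matrices $A,B$, a \emph{pulse} is a system on two unit intervals with grid data $(0,0)$, $(A,B)$, $(0,0)$. Its matrix is always a nonnegative multiple of $A+\delta B$, so its transition matrix is exactly $\exp(A+\delta B)$.

Let $\mathcal G$ be the set of functions $\delta\mapsto\Phi_\delta$ of third-order systems that have zero data at both ends and all frozen-time eigenvalues on the imaginary axis for $\delta\ge0$. By concatenation, $\mathcal G$ is closed under products. Write $E_{ij}(f)=I+fe_ie_j^\top$ for $i\neq j$. Nilpotent pulses give $E_{ij}(u)$ and $E_{ij}(u\delta)$ for $u\in\Q$, so $\mathcal G$ contains $SL_3(\Q)$.

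Consider the functions $f$ such that $E_{ij}(uf)\in\mathcal G$ for all $u\in\Q$ and all $i\ne j$. By conjugation with signed permutations, it suffices to check one pair $(i,j)$. These functions form an algebra, because $E_{12}(f)E_{12}(f')=E_{12}(f+f')$ and
\begin{equation*}
E_{12}(f)E_{23}(f')E_{12}(-f)E_{23}(-f')=E_{13}(ff').
\end{equation*}
Let $g$ be an oscillator \eqref{eq:osc}, extended by a diagonal entry $1$. Both $g$ and $g^{-1}$ are pulses in $\mathcal G$, and
\begin{equation*}
g^{-1}E_{31}(u)g=E_{31}(ug_{11})E_{32}(ug_{12}).
\end{equation*}
Multiplying this by its conjugate under $\diag(1,-1,-1)$ gives $E_{32}(2ug_{12})$. So $g_{12}$ belongs to the algebra, and then so does $g_{11}$. Hence $E_{12}(F)\in\mathcal G$ for every $F\in\mathcal R$.

One more element of $\mathcal G$ is needed. Let $Z=e_3e_1^\top$ and
\begin{equation*}
H(t)=\begin{bmatrix}0&1&0\\t&0&1\\0&-t&0\end{bmatrix}=e^{-tZ}H(0)e^{tZ}.
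\end{equation*}
This matrix is affine in $t$ and always nilpotent. The substitution $x=e^{-tZ}y$ shows that its transition matrix on $[0,1]$ is $e^{-Z}e^{C}$, where $C=H(0)+Z$ is a cyclic permutation matrix. Joining $H(0)$ and $H(1)$ linearly to zero only adds factors in $SL_3(\Q)$, so $e^C\in\mathcal G$. As $C$ is normal, multiplying by the pulse $e^{(C^\top-C)/2}$ gives $e^{(C+C^\top)/2}$. The matrix $(C+C^\top)/2$ has eigenvalues $1,-\frac12,-\frac12$ and a rational eigenbasis. Therefore
\begin{equation}
\diag(e,e^{-1/2},e^{-1/2})\in\mathcal G. \label{eq:boost}
\end{equation}

\step{Step 4: Approximate arithmetic for $n=2$.}
Let $g(\delta)\in SL_2(\R)$ have norm $e^{O(1+\delta)}$. Call $g$ \emph{approximable} if, for every integer $K$, one can compute a product of pulses within $e^{-K(1+\delta)}$ of $g$ for all $\delta\ge0$, with a number of factors independent of $K$. Approximable functions form a group that contains $SL_2(\Q)$ and all pulses with trace-free data. The group is invariant under conjugation by $GL_2(\Q)$, since each pulse can be conjugated. So the set $\mathcal S$ of functions $f$ with $E_{12}(f)$ approximable is a $\Q$-vector space containing $1$ and $\delta$.

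Let $g$ be approximable, with first column $(f,f')^\top$. For an integer $j$, put $\epsilon=e^{-2j(1+\delta)}$ and $S=\diag(\epsilon^{-1/2},\epsilon^{1/2})$. Then $S$ is a pulse, $E_{12}(\epsilon)=S^{-1}E_{12}(1)S$, and
\begin{equation*}
SgE_{12}(\epsilon)g^{-1}S^{-1}=
\begin{bmatrix}1-\epsilon ff'&f^2\\-\epsilon^2f'^2&1+\epsilon ff'\end{bmatrix}.
\end{equation*}
Choose $j$ large, and then approximate $g$ closely enough. The number of factors depends on neither choice, so $f^2=g_{11}^2\in\mathcal S$.

Taking $g=E_{12}(f)\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ shows that $\mathcal S$ is closed under squares, and hence under products. Now let $g$ be an oscillator with parameter $\nu/2$. Multiplying it on the right by elements of $SL_2(\Z)$ puts $g_{11}^2$, $g_{12}^2$ and $(g_{11}+g_{12})^2$ in $\mathcal S$. The functions \eqref{eq:gen} are $2g_{11}^2-1$ and $g_{11}g_{12}$. Hence $\mathcal R\subset\mathcal S$.

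\step{Step 5: From sign to stability.}
Every $F\in\mathcal R$ grows at most polynomially. We can therefore compute an integer $c\ge1$ such that
\begin{equation*}
\eta=e^{-3/2-c(1+\delta)}\quad\text{satisfies}\quad\eta|F|\le\tfrac15\quad\forall\,\delta\ge0.
\end{equation*}
For $n=3$, concatenate in this order the systems for $E_{21}(1)$, the pulse $\exp(-c(1+\delta)\diag(0,1,1))$, the matrix \eqref{eq:boost}, and $E_{12}(F)$. Rescale time to total length $1$, scaling the data so that the transition matrix is unchanged. All frozen-time eigenvalues have nonpositive real part. Subtract $I$ from every $A_k$. The real parts become at most $-1$, and the transition matrix is multiplied by $e^{-1}$:
\begin{equation}
\Phi_\delta=\begin{bmatrix}1+\eta F&\eta F&0\\\eta&\eta&0\\0&0&\eta\end{bmatrix}. \label{eq:mono}
\end{equation}
If $F(\delta)\le-1$, its squared Frobenius norm is at most
\begin{equation*}
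1-2\eta|F|+5\eta^2F^2\le1-\eta,
\end{equation*}
so $\|\Phi_\delta\|\le1-\eta/2$. If $F(\delta)\ge1/2$, then $\det(I-\Phi_\delta)=-\eta F(1-\eta)<0$, so $\Phi_\delta$ has a real eigenvalue greater than $1$.

For $n=2$, the leading block of \eqref{eq:mono} is $E_{12}(F)\diag(1,\eta)E_{21}(1)$. By Step 4, a product of pulses $\Phi_\delta$ equals it up to an error of norm at most $\eta/50$. If $F(\delta)\le-1$, we still have $\|\Phi_\delta\|<1$. The entries of $I$ minus the block have modulus at most $1$, so $\det(I-\Phi_\delta)$ is within $\eta/10$ of $-\eta F$. It is again negative if $F(\delta)\ge1/2$.

\step{Step 6: Conclusion.}
Let $\Sigma_a$ be the system for $F=F_a$. Its data agree at the two ends, and Steps 2 and 5 give (i)--(iii). The number of grid intervals is bounded in terms of the list of monomials of $F_a$, which is fixed. Inserting redundant grid points makes it constant. Finally, $\Delta^*=\infty$ exactly when $a\notin\mathcal H$, which is undecidable.

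Suppose a computable number $b(a)$ bounded $\Delta^*$ whenever it is finite. For $a\in\mathcal H$, stability would fail at some $\delta\le2b(a)$, and $F_a(\delta)>-1$ there. By Step 2, the equations $G_1=0$, $G_2=1$ would have an integer solution with entries of modulus at most $1+2b(a)$. A finite search would then decide $\mathcal H$, a contradiction.
\end{proof}

\begin{remark}
For $n=1$, stability means $\int(\mathcal A+\delta\mathcal B)\,dt<0$, so the margin is computable. Order two is thus the exact threshold. Higher orders follow by adding decoupled stable states.
\end{remark}

\begin{remark}
The complement of $\mathcal H$ is not recursively enumerable. Hence every sound class of finite, mechanically checkable certificates fails to certify the infinite margin of some $\Sigma_a$. This includes LMI hierarchies with arbitrarily fine grids and arbitrarily high degrees.
\end{remark}

\begin{remark}
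The proof uses matrices $\mathcal B(t)$ of rank up to two, and $\rho(\Phi_\delta)\to1$ as $\delta\to\infty$. We make no undecidability claim for rank one, or for a decay rate that is uniform over all gains.
\end{remark}

\subsection{Hardness for a Bounded Range of Gains}
One step of the bisection in \cite{ahmed} concerns a given range $[1/\Delta,\Delta]$. The exact version of this step is hard even for the single-loop damped oscillator
\begin{equation}
\dot x=\begin{bmatrix}-c&1\\-g_0(t)-\delta g_1(t)&-c\end{bmatrix}x, \label{eq:hill}
\end{equation}
where $c>0$ and $g_0,g_1\ge0$ are periodic and piecewise linear. Its frozen-time eigenvalues have real part $-c$ for all $\delta\ge0$.

\begin{theorem}\label{thm:np}
For systems \eqref{eq:hill} with rational data written in binary:
\begin{enumerate}
\item[(a)] With $N=16$ and $\Delta$ part of the input, deciding stability for all $\delta\in[1/\Delta,\Delta]$ is coNP-hard.
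\item[(b)] Let $N$ be unrestricted and let $\ell\ge1$ be given in unary. Among systems with $\|\Phi_1\|\le2^{-\ell}$, it is NP-hard to distinguish those with $\rho(\Phi_\delta)\ge2^\ell$ for some $\delta\in[1,1+2^{-\ell}]$ from those with $\|\Phi_\delta\|\le2^{-\ell}$ for all $\delta\in[0,2^\ell]$.
\end{enumerate}
In particular, it is NP-hard to distinguish $\Delta^*\le1+2^{-\ell}$ from $\Delta^*\ge2^\ell$.
\end{theorem}

\begin{proof}
Let each of $\varphi_1,\dots,\varphi_s$ have the form $\pi(\alpha+\beta\delta)$ or $\pi\sqrt{\beta\delta}$, with $\alpha,\beta\in\Q$ and $\beta\ge0$. Let $\Gamma,\Delta,\epsilon$ be positive rationals. We first construct, in polynomial time, a system \eqref{eq:hill} with $N=6s+4$ such that
\begin{equation}
\Big\|\Phi_\delta-\Gamma\prod_{i=1}^s\cos\varphi_i(\delta)\;e_1e_1^\top\Big\|\le\epsilon
\quad\forall\,\delta\in[0,\Delta]. \label{eq:prod}
\end{equation}

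Start with $c=0$ and stages of constant stiffness $k=g_0+\delta g_1$. A stage of length $h$ has transition matrix
\begin{equation*}
R(k,h)=\begin{bmatrix}\cos h\sqrt k&k^{-1/2}\sin h\sqrt k\\-\sqrt k\sin h\sqrt k&\cos h\sqrt k\end{bmatrix}.
\end{equation*}
For $\varphi_i=\pi\sqrt{\beta\delta}$, take $R_i=R(\beta\delta,\pi)$. For $\varphi_i=\pi(\alpha+\beta\delta)$, take a large integer $J$ and
\begin{equation*}
R_i=R\Big(1+\frac{2\beta\delta}{2J+\alpha},\ \pi(2J+\alpha)\Big).
\end{equation*}
Its phase is $2\pi J+\varphi_i+O(\beta^2\Delta^2/J)$, and its stiffness lies in $[1,2]$. In both cases $(R_i)_{11}$ equals or approximates $\cos\varphi_i$, and $\log\|R_i\|$ is polynomially bounded in the input length.

Two further stages give
\begin{equation*}
V=R\big(1,\tfrac{3\pi}2\big)\,R\big(w^2,\tfrac{\pi}{2w}\big)=\diag(w,1/w).
\end{equation*}
Since $\|V/w-e_1e_1^\top\|=w^{-2}$, we can choose $J$ and $w$ of polynomial bit length, with $w^{s+1}>\Gamma$, so that
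\begin{equation*}
\Gamma w^{-s-1}\,VR_sV\cdots R_1V
\end{equation*}
is within $\epsilon/2$ of the target in \eqref{eq:prod}. There are $3s+2$ stages. Round their lengths to rationals, and insert a short linear ramp after each one, the last ramp returning to the initial data. Let $t_N-t_0$ be the resulting period. Damping multiplies $\Phi_\delta$ by $e^{-c(t_N-t_0)}$, and we choose a rational $c>0$ that makes this factor close to $\Gamma w^{-s-1}$. All stiffnesses, lengths and norms of factors have polynomially bounded logarithms. Polynomially many bits therefore keep the additional error below $\epsilon/2$, which proves \eqref{eq:prod}.

\step{Part (a).}
Given positive integers $a,b,r$, it is NP-complete to decide whether $y^2\equiv a\pmod b$ for an integer $y\in[1,r]$ \cite{manders}. Equivalently, we may take $y\in[b+1,b+r]$. Put
\begin{equation*}
\Delta=\frac{b+r}{b+1},\qquad y=\sqrt{(b+1)(b+r)\delta},
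\end{equation*}
so that $\delta\in[1/\Delta,\Delta]$ corresponds to $y\in[b+1,b+r]$. With $\tau=1/(8b(b+r))$, apply \eqref{eq:prod} with $s=2$ and $\epsilon=\tau^2$ to
\begin{equation*}
\psi(\delta)=(1+2\tau^2)\cos(\pi y)\cos\big(\pi(y^2-a)/b\big).
\end{equation*}
A solution of the congruence gives $|\psi|=1+2\tau^2$.

Suppose there is no solution. If $y$ is within $\tau$ of an integer $y_0$, then $y_0\in[b+1,b+r]$ and $|y^2-y_0^2|\le1/(4b)$. So $(y^2-a)/b$ is at distance at least $1/b-1/(4b^2)\ge\tau$ from $\Z$. For every $y$, one of the two cosines thus has modulus at most $\cos\pi\tau\le1-4\tau^2$, and $|\psi|\le1-2\tau^2$.

By the Bauer--Fike theorem, the eigenvalues of $\Phi_\delta$ lie in the discs of radius $\tau^2$ about $\psi$ and $0$. By continuity, each disc contains one when they are disjoint. Hence the system is stable on $[1/\Delta,\Delta]$ exactly when there is no solution.

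\step{Part (b).}
We reduce from $3$-colourability of a graph with vertices $1,\dots,r$ and at least one edge. The function
\begin{equation*}
f(x)=\tfrac{256}{27}\sin^6x\cos^2x
\end{equation*}
has maximum $1$, attained exactly on $\Omega=\pm\pi/3+\pi\Z$. These maxima are nondegenerate, so $1-f(x)\asymp\operatorname{dist}(x,\Omega)^2$. For a multiple $K$ of $3$ and an integer $j$, put $\theta_v=\pi2^\ell K^v(\delta-1)$ and
\begin{equation*}
\psi(\delta)=2^{\ell+2}\prod_{\text{edges }uv,\ u>v}f(\theta_u-\theta_v)^j.
\end{equation*}
This is a product of the form in \eqref{eq:prod}, and $\psi(1)=0$.

Suppose every edge difference $\theta_u-\theta_v$ is within $1/r$ of $\Omega$. Give each oriented edge the sign $\pm1$ of the nearby point $\pm\pi/3$ modulo $\pi$. Around a simple cycle the differences sum to zero, and the errors total at most $1<\pi/3$. So the signs sum to $0$ modulo $3$, and they are the differences of a proper colouring by $\Z/3\Z$. Consequently, if the graph is not $3$-colourable, a suitable $j=O(\ell r^2)$ gives $0\le\psi\le2^{-\ell-1}$ for all $\delta$ and all $K$.

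If $\gamma_v\in\{0,1,2\}$ is a proper colouring, take
\begin{equation*}
\delta=1+\frac{2^{-\ell}}3\sum_v\gamma_vK^{-v}\in[1,1+2^{-\ell}].
\end{equation*}
Then $\theta_v=\pi\gamma_v/3+O(1/K)$ modulo $\pi$, so a polynomially large $K$ gives $\psi(\delta)\ge3\cdot2^\ell$. Apply \eqref{eq:prod} with $\Delta=2^\ell$ and $\epsilon=2^{-\ell-1}$. The norm bounds follow at once, and in the colourable case $\rho(\Phi_\delta)\ge|\operatorname{tr}\Phi_\delta|/2\ge2^\ell$.
\end{proof}

\section{An Illustrative Example}
The mechanism of Theorem \ref{thm:und} is already visible with one square root. Let $\omega=\sqrt{61}$ and
\begin{align*}
U&=\delta\,(61\sin\delta-\omega\sin\omega\delta),\\
W&=2-\cos\delta-\cos\omega\delta,\\
F&=1-\tfrac18(U-20j)^2-100(1+\delta)W,
\end{align*}
where $j\in\{1,2\}$. Then $F\in\mathcal R$ and $|F|\le1000(1+\delta)^2$. Steps 3 and 5, with $c=8$, give a third-order system whose frozen-time margin is infinite.

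Write $\delta=2\pi q+\theta$ and $\omega\delta=2\pi p+\theta'$, with integers $p,q$ and $|\theta|,|\theta'|\le\pi$. Then
\begin{equation*}
4\pi^2(p^2-61q^2)=2\delta(61\theta-\omega\theta')+\theta'^2-61\theta^2.
\end{equation*}
If $F(\delta)>-1$, then $|U-20j|<4$ and $\theta^2+\theta'^2<0.1/(1+\delta)$. The right side is then within $7$ of $2U$, and so within $15$ of $40j$. This forces
\begin{equation}
p^2-61q^2=j. \label{eq:pell}
\end{equation}
Also $q\ge1$, since $q=0$ would give $\omega\delta<\pi$ and $p=0$.

For $j=2$, equation \eqref{eq:pell} has no solution modulo $4$, so $\Delta^*=\infty$. For $j=1$, its least positive solution is the classical pair $p=1766319049$, $q=226153980$. At $\delta=2\pi q$ we have $\theta=0$ and $\theta'=-2\pi/(p+\omega q)$, which gives $U\approx2\pi^2$ and $F>0.99$. The system is unstable there, and stable for $0\le\delta\le2\pi q-1$. Hence
\begin{equation*}
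|\Delta^*-2\pi\cdot226153980|\le1,\qquad\Delta^*\approx1.42\times10^9.
\end{equation*}
The two systems are both stable at every gain up to $10^9$. Only the solvability of \eqref{eq:pell} makes one margin finite and the other infinite.

\section{Conclusion}
For periodic piecewise linear LTV systems with one constant gain, no algorithm decides whether the gain margin is infinite, and no computable bracket contains every finite margin. This holds from order two with a fixed grid size. From order three it holds even when the frozen-time eigenvalues stay uniformly in the left half-plane. Over a bounded range of gains, the exact test is coNP-hard for a damped oscillator with binary data. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time lower bound on the margin, whether based on LMIs or not, is therefore conservative on some such oscillators, and by Theorem \ref{thm:np}(b) the factor lost can be arbitrarily large.

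\end{document}
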